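\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Asymptotically sharp global stability conditions for the Rate Control Protocol (RCP) on a single bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Rate Control Protocol (RCP), routers set flow rates from rate mismatch and, optionally, queue size. We study the fluid model on a single bottleneck, with constant heterogeneous delays and a general decreasing feedback function. Let $\alpha$ and $\beta$ be the loop gains in underload and overload, normalized by the mean delay. Voice, Abuthahir and Raina proved global stability under a condition that implies $\alpha\beta<1$. We show that $\alpha\beta\le\max\{3/2,\,4\ln(1/\min(\alpha,\beta))-8\}$ is enough, and that the coefficient $4$ cannot be increased. If the slope of the overload feedback is bounded instead, then for small $\alpha$ the bound may be of order $\alpha^{-2}\ln(1/\alpha)$, and this order is optimal. With queue feedback of weight $b$, the model is singular at capacity. We then ask that all solutions which stay below capacity converge, and that these include the solutions started from a constant rate below equilibrium. As $b\to0$, the largest gain that guarantees this for every set of delays has order $b^{1/3}\ln^{2/3}(1/b)$. The earlier guarantee had order $b^{1/2}$.
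\end{abstract}

\begin{IEEEkeywords}
Rate control protocol, global stability, heterogeneous delays, queue feedback
\end{IEEEkeywords}

\section{Introduction}
Most Internet traffic is regulated by the Transmission Control Protocol, which detects congestion only after packets have been delayed or lost. Explicit schemes aim to avoid this cost by letting routers tell the sources how fast to send. The Rate Control Protocol (RCP) is one such scheme \cite{dukkipati,krv}. An RCP router advertises a common rate to its flows, and adjusts it according to the spare capacity and the queue size at the link.

The value of the queue term has been questioned. It makes the feedback strongly asymmetric: the response to underload is mild, while the response to overload becomes unbounded near capacity. With equal delays and high utilization, it leads to a subcritical Hopf bifurcation \cite{arv}. For heterogeneous delays on one link, Voice, Abuthahir and Raina \cite{var} gave a global stability condition for a general decreasing feedback function. Their condition involves the delays only through their mean, and it limits the product of an underload gain $\alpha$ and an overload gain $\beta$. For RCP with a small queue weight $b$, it requires a protocol gain of order $\sqrt b$. As the condition is only sufficient, it does not tell us how much of this restriction is real.

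The model belongs to a well-studied family of delay equations. With linear feedback and one delay it is Wright's equation, for which the classical bound $3/2$ \cite{wright} has been raised to the exact value $\pi/2$ \cite{bckn,bj}. With one delay and a nonlinearity of negative Schwarzian derivative, the bounds $3/2$ and $37/24$ are proved in \cite{liz} and \cite{diaz}. Criteria of Yorke type \cite{yorke,flot,fo} allow several delays and asymmetric feedback, but they measure the gain over the longest delay. For linear equations, criteria in terms of a weighted mean delay appear in \cite{krisztin,bc}. For general nonlinear feedback with only the mean delay known, the closest result we know of is that of \cite{var}.

In this paper, we determine how much asymmetry a single bottleneck with constant delays can tolerate. Theorem~\ref{thm:main} contains the theorem of \cite{var}, and lets $\alpha\beta$ grow like $4\ln(1/\min(\alpha,\beta))$. For small $\alpha$, Theorem~\ref{thm:slope} allows an overload slope of order $\alpha^{-2}\ln(1/\alpha)$, where \cite{var} allows order $\alpha^{-1}$. Theorem~\ref{thm:nonosc} removes every restriction on the overload feedback when the underload gain is small relative to the longest delay. Theorem~\ref{thm:sharp} shows that the coefficient $4$ and the order $\alpha^{-2}\ln(1/\alpha)$ are both best possible. For RCP with queue feedback, whose solutions must also be kept below capacity, we obtain upper and lower bounds of the same order on the gain that is safe for all delays. The main tool is an estimate of the overshoot in terms of the fraction of flows whose delay is very long.

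Section II describes the model. Section III contains the stability conditions, the examples that show their sharpness, and the application to RCP. Section IV summarizes the results and lists some remaining questions.

\section{RCP Model}
We use the proportionally fair variant of RCP from \cite{krv}, on one link of capacity $C$. The link carries a set $S$ of $N$ flows, and flow $r$ has a constant round-trip time $\tau_r\ge0$. If the link advertises the rate $R(t)$, its load is
\begin{equation}
y(t)=\sum_{r\in S}R(t-\tau_r).\label{eq:load}
\end{equation}
The rate evolves according to
\begin{equation}
\dot R(t)=\frac{aR(t)}{C\bar T}\Big(C-y(t)-bC\,p\big(y(t)\big)\Big),\qquad p(y)=\frac{\sigma^2y}{2(C-y)}.\label{eq:rcp}
\end{equation}
Here $a>0$ is the protocol gain, $b\ge0$ is the weight of the queue term, $p(y)$ approximates the mean queue size, and $\sigma^2>0$ measures the variability of the traffic. As in the analysis of \cite{var}, the average round-trip time is held at its equilibrium value $\bar T=N^{-1}\sum_r\tau_r$, which we assume to be positive. We write $\tau=\max_r\tau_r$. When $b>0$, the model is defined only while $y(t)<C$.

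\section{Global Stability}
Following \cite{var}, we study \eqref{eq:load} together with the more general law
\begin{equation}
\dot R(t)=\kappa R(t)f\big(y(t)\big),\qquad\kappa>0.\label{eq:sys}
\end{equation}
The function $f$ is continuously differentiable and strictly decreasing on $[0,y_\infty)$, with a zero $\bar y>0$. Either $y_\infty=\infty$, which is the setting of the theorem in \cite{var}, or $y_\infty<\infty$ and $f(y)\to-\infty$ as $y\to y_\infty$. The equilibrium rate is $\bar R=\bar y/N$.

Initial histories are continuous and non-negative, with $R(0)>0$. Then $R$ stays positive, so the projection at $R=0$ used in \cite{var} is not needed. A solution is \emph{complete} if it exists, with $y(t)<y_\infty$, for all $t\ge0$. If $y_\infty=\infty$, every solution is complete, since $\dot R\le\kappa f(0)R$. As in \cite{var}, stability refers to convergence: the system is \emph{globally stable} if $R(t)\to\bar R$ along every complete solution. A solution has a \emph{constant start} if its history is a constant in $(0,\bar R]$.

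Put $a=\kappa\bar Tf(0)$, which agrees with the notation of \eqref{eq:rcp}, and $\hat y=e^a\bar y$. Define
\begin{equation*}
f^{(1)}=\sup_{0<u\le\bar y}\frac{f(\bar y-u)}{u},\qquad
f^{(2)}=\sup_{0<u\le\hat y-\bar y}\frac{|f(\bar y+u)|}{u},\qquad
\alpha=\kappa\bar T\hat yf^{(1)},\qquad \beta=\kappa\bar T\hat yf^{(2)}.
\end{equation*}
We use $f^{(2)}$ and $\beta$ only when $\hat y<y_\infty$. Taking $u=\bar y$ shows that $a\le\alpha$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $\hat y<y_\infty$ and
\begin{equation}
\alpha\beta\le\max\Big\{\frac32,\ 4\ln\frac1{\min(\alpha,\beta)}-8\Big\}.\label{eq:main}
\end{equation}
Then the system \eqref{eq:load}, \eqref{eq:sys} is globally stable.
\end{theorem}

Theorem 1 of \cite{var} assumes that $a<1$, and that $\alpha\beta<1$ holds with $\hat y$ replaced throughout by the larger number $\bar y/(1-a)$. Its hypothesis therefore implies \eqref{eq:main}.

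For the proofs, we measure time in units of $\bar T$. Let $\mu$ be the probability measure with mass $1/N$ at each delay, so that $\int s\,d\mu(s)=1$. Set $x=R/\bar R$, $v=x-1$, $z=y/\bar y-1$ and $g(z)=-\kappa\bar Tf(\bar y(1+z))$. The system becomes
\begin{equation}
\dot v(t)=-x(t)\,g\big(z(t)\big),\qquad z(t)=\int v(t-s)\,d\mu(s),\label{eq:norm}
\end{equation}
where $g$ is strictly increasing, $g(0)=0$ and $g\ge-a$. We write $z^\pm=\max(\pm z,0)$. We need two lemmas, the first of which is a standard compactness argument.

\begin{lemma}\label{lem:limit}
(i) Every complete solution satisfies $x\le e^a$ for large $t$. A solution with a constant start satisfies this bound as long as it exists.

(ii) Suppose that $g(z(t))$ is bounded along a complete solution, and let $M=\limsup v$ and $m=-\liminf v$. Every sequence of translates $v(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence that converges locally uniformly to a solution of \eqref{eq:norm} on $\mathbb R$ with values in $[-m,M]$. Among these \emph{limit solutions} are $v_1,v_2$ with $v_1(0)=M$, $v_2(0)=-m$ and $z_1(0)=z_2(0)=0$. In particular, $m,M\ge0$ and
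\begin{equation}
M=\int\big(v_1(0)-v_1(-s)\big)d\mu(s),\qquad m=\int\big(v_2(-s)-v_2(0)\big)d\mu(s).\label{eq:Mm}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $(\ln x)'\le a$, Jensen's inequality gives $1+z(t)\ge x(t)\int e^{-as}d\mu\ge e^{-a}x(t)$. This holds for $t\ge\tau$, and for all $t\ge0$ after a constant start. Thus $x$ decreases whenever $x>e^a$. It cannot stay above $e^a$ forever, because then $z>e^a-1$ eventually, and $\ln x$ would fall at a rate bounded away from zero. This proves (i).

If $g(z)\le c$ with $c>0$, then $1+z\le e^{c\tau}x$ for $t\ge\tau$. So $x$ increases whenever $x<e^{-c\tau}$, and hence $m<1$. Also, $\dot v$ is bounded and $z$ stays in a compact part of the domain of $g$. The Arzel\`a--Ascoli theorem gives the limit solutions, including ones with $v_1(0)=M$ and $v_2(0)=-m$. At these extrema $\dot v_i(0)=0$ and $x_i(0)>0$, so $z_i(0)=0$.
\end{IEEEproof}

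The second lemma says that, shortly before the load reaches its equilibrium value, any shortfall is controlled by the flows with very long delays. For $\alpha\le e^{-2}$, let
\begin{equation*}
L=\ln\frac1\alpha,\qquad \ell=\frac{L-1}{\alpha},\qquad \lambda=\frac{\alpha L}{L-1},\qquad q=\mu\big((\ell,\infty)\big),\qquad\theta=\int_{[0,\ell]}s\,d\mu.
\end{equation*}
Then $q\le(1-\theta)/\ell$ and $\lambda\ell=L$. By convexity, $e^{\lambda s}-1\le e^Ls/\ell=s/(L-1)$ on $[0,\ell]$. Hence
\begin{equation}
\int_{[0,\ell]}(e^{\lambda s}-1)\,d\mu\le\frac1{L-1},\qquad \alpha\int_{[0,\ell]}e^{\lambda s}d\mu\le\lambda.\label{eq:mgf}
\end{equation}

\begin{lemma}\label{lem:env}
Let $\alpha\le e^{-2}$ and $-\infty\le t_0<t$. On $[t_0-\tau,t]$, let $v$ be locally Lipschitz, with values in an interval of length $\Delta$ that contains $0$. Define $z$ as in \eqref{eq:norm}. If $\dot v\le\alpha z^-$ almost everywhere on $[t_0,t]$, and $z(t)\ge0$, then
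\begin{equation*}
z^-(t-u)\le\max\big\{q,\,e^{-\lambda(t-t_0-\ell)}\big\}\,\Delta\,e^{\lambda u},\qquad 0\le u\le t-t_0.
\end{equation*}
For $t_0=-\infty$, the maximum equals $q$.
\end{lemma}
\begin{IEEEproof}
Let $P$ be the supremum of $z^-(t-u)e^{-\lambda u}$ over this range, and assume $P>0$. As $z^-\le\Delta$, it is attained at a finite $u$. If $u>t-t_0-\ell$, then $P\le\Delta e^{-\lambda(t-t_0-\ell)}$. Otherwise, we split the delays at $\ell$ and use \eqref{eq:mgf}:
\begin{equation*}
Pe^{\lambda u}\le z(t)-z(t-u)\le q\Delta+\int_{[0,\ell]}\int_s^{s+u}\alpha Pe^{\lambda\xi}\,d\xi\,d\mu(s)\le q\Delta+P(e^{\lambda u}-1).
\end{equation*}
Thus $P\le q\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take a complete solution. Since $\hat y<y_\infty$, both parts of Lemma~\ref{lem:limit} apply, and the limit solutions satisfy
\begin{equation}
-\beta z^+\le\dot v\le\alpha z^-.\label{eq:sector}
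\end{equation}
Suppose that $\Delta=M+m>0$. By \eqref{eq:Mm}, $M\le\alpha m$ and $m\le\beta M$, so both $m$ and $M$ are positive. From here on, the dynamics enter only through \eqref{eq:sector}. Replacing $v$ by $-v$ exchanges $(\alpha,M,v_1)$ with $(\beta,m,v_2)$.

We first show that $\alpha\beta>3/2$, using the double integration that goes back to Wright \cite{wright}. We have $\dot z_1\le\alpha m$ and $z_1(0)=0$, so $z_1^-(-u)\le m\min(1,\alpha u)$. Thus
\begin{equation*}
v_1(0)-v_1(-s)\le\min\{\Delta,\psi(s)\},\qquad\psi(s)=\alpha m\int_0^s\min(1,\alpha u)\,du.
\end{equation*}
The function $\psi$ is convex, vanishes at $0$, and equals $\Delta$ at $s_*=(\Delta+m/2)/(\alpha m)$. So the minimum is at most $\Delta s/s_*$, and \eqref{eq:Mm} gives $M\le\Delta/s_*$. This bound and its mirror image read
\begin{equation*}
\alpha m\ge M\Big(1+\frac m{2\Delta}\Big),\qquad \beta M\ge m\Big(1+\frac M{2\Delta}\Big).
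\end{equation*}
Multiplying them, we get $\alpha\beta\ge3/2+mM/(4\Delta^2)>3/2$.

By symmetry, we may now assume that $\alpha\le\beta$ and $\alpha\beta\le4(L-2)$. In particular, $L>2$. Lemma~\ref{lem:env} gives $z_1^-(-u)\le q\Delta e^{\lambda u}$. Splitting the integrals in \eqref{eq:Mm} at $\ell$, we find
\begin{equation*}
M\le q\Delta+\frac{\alpha q\Delta}{\lambda}\int_{[0,\ell]}(e^{\lambda s}-1)\,d\mu\le\Big(1+\frac1L\Big)q\Delta,\qquad m\le q\Delta+\theta\beta M.
\end{equation*}
Adding these yields $1\le q\,[1+(1+1/L)(1+\theta\beta)]$. Since $q\le(1-\theta)/\ell$ and $\theta(1-\theta)\le1/4$,
\begin{equation*}
L-1=\alpha\ell\le\alpha\Big(2+\frac1L\Big)+\Big(1+\frac1L\Big)\frac{\alpha\beta}4\le\alpha\Big(2+\frac1L\Big)+L-1-\frac2L.
\end{equation*}
Hence $2\le(2L+1)e^{-L}$, which is false for $L\ge2$. Therefore $\Delta=0$, and $v(t)\to0$.
\end{IEEEproof}

A bound on $f^{(2)}$ allows the feedback to ignore a small overload and then react abruptly. A bound on $f'$ excludes this, and so permits a much larger overload gain. The bound is needed only up to a certain level of feedback.

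\begin{theorem}\label{thm:slope}
Suppose that $\alpha\le e^{-2}$ and that, for some $\gamma>0$,
\begin{equation}
W:=\frac{20(1+\gamma)\alpha^2}{\ln(1/\alpha)}\le1,\qquad\text{and}\qquad \kappa\bar T\bar y\,|f'(y)|\le\gamma\ \text{ whenever }\ {-W}\le\kappa\bar Tf(y)\le0.\label{eq:slope}
\end{equation}
Then the system is globally stable, and every solution with a constant start is complete.
\end{theorem}
\begin{IEEEproof}
The second hypothesis says that $g'\le\gamma$ wherever $0\le g\le W$. Note that $e^a\le e^\alpha<1.15$.

Let $v$ satisfy the hypotheses of Lemma~\ref{lem:env}, with $0\le x\le e^a$, $0<\Delta\le e^a$ and $t-t_0\ge3\ell+\tau+2$. Assume also that $v$ is piecewise $C^1$ and obeys \eqref{eq:norm} wherever $z>0$. At corners we take left derivatives. Put $D=6\alpha^2\Delta/L$. We claim that
\begin{equation}
g\big(z(t)\big)\ge\tfrac34W\Delta\quad\Longrightarrow\quad\dot z(t)\le-D/20.\label{eq:brake}
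\end{equation}

Let $t'\in[t-2,t]$ be a time with $z(t')\ge0$. At $t'$, the maximum in Lemma~\ref{lem:env} is at most $\max(q,\alpha^2)\le1/\ell$. By \eqref{eq:mgf} and $L\ge2$,
\begin{equation}
\dot z(t')\le\int\big(\dot v(t'-s)\big)^+d\mu\le\alpha q\Delta+\frac{\lambda\Delta}{\ell}\le\frac{2L-1}{(L-1)^2}\,\alpha^2\Delta\le D.\label{eq:speed}
\end{equation}
Now assume the premise of \eqref{eq:brake}, and choose $\eta\in(0,z(t)]$ with $g(\eta)=\frac34W\Delta=\frac52(1+\gamma)D$. This value is less than $W$, so $g'\le\gamma$ on $[0,\eta]$. Hence $\eta>2D$ and $g(\eta-2D)\ge\frac52D$. By \eqref{eq:speed}, $z\ge\eta-2D$ throughout $[t-2,t]$. Since $\mu((2,\infty))\le1/2$, we also have
\begin{equation*}
\int_{[0,2]}x(t-s)\,d\mu\ge1+z(t)-e^a/2\ge0.42.
\end{equation*}
Using \eqref{eq:norm} for the delays in $[0,2]$ and \eqref{eq:speed} for the others, we obtain $\dot z(t)\le D-0.42\cdot\frac52D=-D/20$. This proves \eqref{eq:brake}.

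We first apply \eqref{eq:brake} with the interval $[-1,e^a-1]$, so that $\Delta=e^a$. A solution with a constant start, extended backwards by the same constant, meets the hypotheses with $t_0=-\infty$. So $g(z)$ never reaches $\frac34We^a$, and the solution is complete. Any complete solution meets the hypotheses for a large finite $t_0$, by Lemma~\ref{lem:limit}(i). So eventually $g(z)\le\frac34We^a$, and Lemma~\ref{lem:limit}(ii) applies.

Next, suppose that $\Delta=M+m>0$, and let $\bar z=\limsup z$. Some limit solution has $z(0)=\bar z$ and $\dot z(0)=0$. Applying \eqref{eq:brake} to it, with the interval $[-m,M]$, gives $g(\bar z)<\frac34W\Delta$. Then \eqref{eq:Mm} yields $m\le\frac34e^aW\Delta$ and $M\le\alpha m$. Hence $\Delta\le1.14\cdot1.15\cdot\frac34\Delta<\Delta$, a contradiction.
\end{IEEEproof}

When the individual delays are known, the overload feedback may not matter at all. The hypothesis below is the classical condition for the linear equation with the underload gain to have a non-oscillatory solution \cite{gl}. The proof is a comparison argument of the kind used in that theory.

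\begin{theorem}\label{thm:nonosc}
Suppose that $\kappa\bar yf^{(1)}N^{-1}\sum_{r}e^{\lambda\tau_r}\le\lambda$ for some $\lambda>0$, as is the case when $\kappa\bar yf^{(1)}\tau\le1/e$. Then the system is globally stable. Solutions with a constant start never exceed $\bar R$, and so are complete.
\end{theorem}
\begin{IEEEproof}
Let $A=\kappa\bar T\bar yf^{(1)}$. After rescaling $\lambda$, the hypothesis is $A\int e^{\lambda s}d\mu\le\lambda$. Put $w=v^-\le1$. For almost every $t\ge0$, both $(\ln x)'$ and $-\dot w$ are at most $A\int w(t-s)\,d\mu$.

Suppose that $w(t_1)=0$ for some $t_1>0$, and let $P$ be the maximum of $w(t)e^{\lambda t}$ on $[-\tau,t_1]$. Integration gives
\begin{equation}
w(t)\le P\big(e^{-\lambda t}-e^{-\lambda t_1}\big),\qquad0\le t\le t_1.\label{eq:nonosc}
\end{equation}
So if $P>0$, the maximum is attained only at negative times. In particular, $P\le1$. For a constant history below $\bar R$, the maximum over $[-\tau,0]$ is positive and is attained at $0$. Thus no such $t_1$ exists, which proves the last assertion.

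Now take a complete solution. If $w$ has arbitrarily large zeros, then $w(t)\le e^{-\lambda t}$ for all $t$. Hence $\ln x+e^{-\lambda t}$ is non-increasing and bounded below. Otherwise, $x$ is eventually less than $1$, and so eventually increasing. In both cases $x$ has a positive limit, and by \eqref{eq:norm} the limit is $1$.
\end{IEEEproof}

We now show that Theorems~\ref{thm:main} and~\ref{thm:slope} are sharp for small gains.

\begin{theorem}\label{thm:sharp}
For every $c>4$ there is a constant $c'$ with the following property. There are systems with $y_\infty=\infty$, two distinct delays and arbitrarily small $\alpha$, which are not globally stable and satisfy
\begin{equation*}
\alpha\beta\le c\ln\frac1\alpha,\qquad\kappa\bar T\bar y\,\sup|f'|\le\frac{c'}{\alpha^2}\ln\frac1\alpha.
\end{equation*}
There are also systems with $y_\infty=\infty$, arbitrarily small $\beta$ and $\alpha\beta\le c\ln(1/\beta)$, which are not globally stable.
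\end{theorem}
\begin{IEEEproof}
With $q=1/N$, give one flow the delay $\tau=N/2$ and the others the delay $\tau_0=1/(2(1-q))$. The mean delay is $1$, and
\begin{equation}
z(t)=(1-q)\,v(t-\tau_0)+q\,v(t-\tau).\label{eq:two}
\end{equation}
The mechanism is as follows. The distant flow repeats each rate cut after a long time, and the other flows then take up its share. When it recovers, it overloads the link and triggers the next cut.

Fix $\epsilon\in(0,1/50]$ with $4(1+\epsilon)/(1-4\epsilon)<c$. For small $k>0$, let
\begin{equation*}
N=\Big\lceil\frac{2(1+\epsilon)}k\ln\frac1k\Big\rceil,\qquad\eta=(1-4\epsilon)q,\qquad\omega=\epsilon^4kq,
\end{equation*}
\begin{equation*}
h(z)=k\min(z^-,\epsilon^2)-2\min\big((z-\eta)^+/\omega,\,1\big).
\end{equation*}
We first study the equation $\dot v=h(z)$. Let $\mathcal K$ be the set of continuous histories with
\begin{equation*}
|v|\le8\epsilon\ \text{ on }[-\tau,-2],\qquad-1-\epsilon\le v\le8\epsilon\ \text{ on }[-2,-1],\qquad|v+1|\le\epsilon\ \text{ on }[-1,0].
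\end{equation*}
We show that a solution starting in $\mathcal K$ returns to $\mathcal K$ at a time in $[\tau,2\tau+2]$, with a margin of $\epsilon/2$ in every inequality. The error terms below refer to $k\to0$, and are uniform on $\mathcal K$. Note that $k^{1+\epsilon/2}=o(q)$.

We have $z(0)<0$. Let $t_*\le\infty$ be the first positive time at which $z=\eta$. On $[0,t_*]$ we have $0\le\dot v\le k\epsilon^2$. Steps 1 and 2 concern only times up to $t_*$.

\emph{Step 1: upper bounds.} Suppose that $t\ge0$ and $v(t)\ge0$. Then $t>4$, and on $[t-3,t]$ we have $z\ge-4k-2q$, so $\dot v=o(q)$ there. If also $\dot v(t)>0$, then $z(t)<0$, and \eqref{eq:two} gives $v(t)\le-qv(t-\tau)+o(q)$. It follows that
\begin{equation}
v\le(1+\epsilon)q+o(q)\quad\text{on }[0,t_*].\label{eq:up}
\end{equation}
It also follows that $v\le8\epsilon q+o(q)$ on $[0,\tau-2]$, and hence on $[0,\tau]$ by the bound on $\dot v$. So $z\le16\epsilon q+o(q)<\eta$ up to time $\tau$. Let $T_1=1/(k\epsilon)$, which is $o(\tau)$. On $[\tau,\tau+T_1+1]$ we have $v(t-\tau)\le-1+2\epsilon+o(1)$, so $z\le3\epsilon q+o(q)<\eta$. Thus $t_*>\tau+T_1+1$.

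\emph{Step 2: lower bounds.} On $[\tau_0,\tau]$ we have $z\le(1-q)(v+q)$, and so $\dot v\ge k\min\{(1-q)(v+q)^-,\epsilon^2\}$. After a time $O(1/k)$, the quantity $(v+q)^-$ is below $\epsilon^2$, and it then decays at an exponential rate of at least $k(1-q)$. Since $k\tau\ge(1+\epsilon)\ln(1/k)$, it is $o(q)$ at time $\tau$. Hence $v(\tau)\ge-2q$.

On $[\tau,\tau+T_1]$ we have $z\le(1-q)\big(v-(1-2\epsilon)q\big)$. In the same way, $(v-(1-2\epsilon)q)^-$ falls from at most $3q$ to at most $3qe^{-(1-q)/\epsilon}\le\epsilon q/2$. Therefore
\begin{equation}
v\ge(1-5\epsilon/2)\,q\quad\text{on }[\tau+T_1,t_*].\label{eq:low}
\end{equation}
If $t_*\ge2\tau$, then \eqref{eq:low} and $v(\tau)\ge-2q$ would give $z(2\tau)>\eta$. So $t_*<2\tau$. From $z(t_*)=\eta$, \eqref{eq:up} and \eqref{eq:low}, we obtain
\begin{equation}
-6\epsilon\le v(t_*-\tau)\le-\epsilon.\label{eq:echo}
\end{equation}
On $[t_*-\tau,t_*-\tau+2]$ we thus have $v\le-\epsilon/2$. So this interval lies in $[\tau_0,\tau]$, and on it $z\le-\epsilon^2$ and $\dot v=k\epsilon^2$.

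\emph{Step 3: the next cut.} By the last observation, $\dot z\ge qk\epsilon^2$ on $[t_*,t_*+\tau_0]$. Hence $z\ge\eta+\omega$ and $\dot v=-2$ on $[t_*+\epsilon^2,t_*+\tau_0]$. We have $v(t_*)=o(1)$, and $-2\le\dot v\le k$ at all times. So $v<0$ on $[t_*+2\epsilon^2,t_*+2]$. On $[t_*+\tau_0+2\epsilon^2,t_*+2]$, both terms in \eqref{eq:two} are then negative, and $\dot v\ge0$. Since $\tau_0=1/2+o(1)$,
\begin{equation*}
-1-4\epsilon^2-o(1)\le v\le o(1)\ \text{ on }[t_*,t_*+2],\qquad v\le-1+2\epsilon^2+o(1)\ \text{ on }[t_*+1,t_*+2].
\end{equation*}
By \eqref{eq:up}, \eqref{eq:echo} and monotonicity, $-6\epsilon\le v\le o(1)$ on $[t_*-\tau,t_*]$. So the history at time $t_*+2$ lies in $\mathcal K$ with margin $\epsilon/2$.

\emph{Step 4: an admissible feedback function.} Fix a small $k$. For $0<\nu<\eta$, put
\begin{equation*}
h_\nu(z)=\frac1\nu\int_0^\nu h(z+\xi)\,d\xi-\nu\arctan z,\qquad g(z)=-\nu h_\nu(z/\nu).
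\end{equation*}
Then $g$ is $C^1$ and strictly increasing, with $g(0)=0$, so it defines an admissible $f$. With $v=\nu\tilde v$, equation \eqref{eq:norm} becomes $\dot{\tilde v}=(1+\nu\tilde v)h_\nu(\tilde z)$. Now $h$ is bounded and Lipschitz, and $h_\nu\to h$ uniformly as $\nu\to0$. By Gronwall's inequality, for small $\nu$ the solutions of this equation and of $\dot v=h(z)$ differ by less than $\epsilon/2$ on $[0,2\tau+2]$, uniformly over histories in $\mathcal K$. So $\tilde v$ returns to $\mathcal K$ at arbitrarily large times, and does not tend to $0$.

As $\nu\to0$, we have $a\to0$, $\limsup\alpha\le k$, $\limsup\beta\le2/\eta$ and $\sup g'\le2/\omega+\nu$. For small $k$,
\begin{equation*}
\frac{2k}\eta<c\ln\frac1k,\qquad\frac2\omega<\frac5{\epsilon^4k^2}\ln\frac1k.
\end{equation*}
The stated bounds follow for small $\nu$, with $c'=5\epsilon^{-4}$. For the last assertion, replace $h_\nu(z)$ by $-h_\nu(-z)$ and $\mathcal K$ by $-\mathcal K$. This exchanges the bounds on $\alpha$ and $\beta$.
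\end{IEEEproof}

We now return to the two designs of RCP.

\medskip\noindent
\textbf{Case A} (RCP with queue feedback): Here $b>0$ and $y_\infty=C$. Let $\rho=\bar y/C$ and $\delta=(C-\bar y)/\bar y$. The equilibrium condition is $\delta^2=b\sigma^2(1+\delta)/2$, and \eqref{eq:rcp} takes the form \eqref{eq:norm} with
\begin{equation*}
g(z)=az\Big(\rho+\frac\delta{\delta-z}\Big)=a\rho z-a\delta+\frac{a\delta^2}{\delta-z},\qquad-1\le z<\delta.
\end{equation*}
Thus $\kappa\bar T\bar yf^{(1)}=a(1+\rho)$, and
\begin{equation}
a|z|\le|g(z)|\le2a|z|\quad(z\le0),\qquad\quad g(z)\le\frac{a\delta^2}{\delta-z}\le g(z)+a\delta\quad(z\ge0).\label{eq:gbounds}
\end{equation}
We call the protocol \emph{safe} if it is globally stable and every solution with a constant start is complete.

\begin{proposition}\label{prop:rcp}
Let $b>0$ and $\Lambda=\ln(1/a)$.

(i) If $a(1+\rho)\le\bar T/(e\tau)$, then RCP is safe.

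(ii) If $a\le1/20$ and $a^3\le10^{-6}\,b\sigma^2\Lambda^2$, then RCP is safe for every set of delays.

(iii) There is an absolute constant $a_1>0$ with the following property. If $a\le a_1$ and $a^3\ge10^5\,b\sigma^2\Lambda^2$, then for some set of delays the solution with constant history $\bar R/2$ reaches $y=C$ in finite time.
\end{proposition}
\begin{IEEEproof}
Part (i) is Theorem~\ref{thm:nonosc}. For (ii), we apply Theorem~\ref{thm:slope} with $\gamma=1/2$. We have $\alpha\le2ae^a\le2.11a<e^{-2}$ and $\ln(1/\alpha)\ge\frac34\Lambda$, so $W\le180a^2/\Lambda<1$. Also, $\delta^2\ge b\sigma^2/2$. Wherever $0\le g\le W$, \eqref{eq:gbounds} gives
\begin{equation*}
g'(z)=a\rho+\frac{a\delta^2}{(\delta-z)^2}\le a+\frac{(W+a\delta)^2}{a\delta^2}\le3a+\frac{64800\,a^3}{\delta^2\Lambda^2}<\frac12.
\end{equation*}

For (iii), use the delays of \eqref{eq:two} with $N=\lceil12\Lambda/a\rceil$. For small $a$, the hypothesis gives $b\sigma^2\le1$. So $\delta\le1$ and $\delta^2\le b\sigma^2\le10^{-5}a^3/\Lambda^2$. As $N\le13\Lambda/a$, it follows that
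\begin{equation}
400\,\delta^2\le aq^2,\qquad\text{and}\qquad a^2+\delta=o(q)\ \text{ as }a\to0.\label{eq:small}
\end{equation}
Suppose that the solution is complete. Put $w=1-q/2-(1-q)x$. Then $w=1/2$ for $t\le0$, and $z(t)=-w(t-\tau_0)$ for $t\le\tau$. Up to the first zero of $w$ in $[0,\tau]$, we have $-\dot w\le2aw(t-\tau_0)$. Since $2ae^{\tau_0}\le1$, the argument at \eqref{eq:nonosc}, with $\lambda=1$, shows that there is no such zero. So on $[0,\tau]$ we have $z<0$, $x$ increases, and $\dot w\le-aw/3$. As $a\tau\ge6\Lambda$, this gives $z(\tau)\ge-a^2$.

Let $T_1=1/(10a)$. On $(0,T_1]$ we have $1/2\le x\le e^{0.1}/2<0.56$, and so $\dot x\ge a/5$ by \eqref{eq:gbounds}. Choose $\eta\in(0,\delta)$ with $g(\eta)=aq/20$. By Lemma~\ref{lem:limit}, $x\le2$ at all times. Hence \eqref{eq:two} gives
\begin{equation*}
\dot z(t)\ge\frac{aq}5-2g(\eta)=\frac{aq}{10}\qquad\text{if }\tau<t\le\tau+T_1\text{ and }z(t-\tau_0)\le\eta.
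\end{equation*}
By \eqref{eq:small}, for small $a$ the function $z$ first reaches $\eta$ at a time $t_1\le\tau+T_1/2$. The bound on $\dot z$ persists until $t_1+\tau_0$, so $z(t_1+\tau_0)\ge\eta+aq/20$. But \eqref{eq:gbounds} and \eqref{eq:small} give $\delta-\eta\le20\delta^2/q\le aq/20$. So $z$ reaches $\delta$, a contradiction.
\end{IEEEproof}

Let $a^*(b)$ be the supremum of the numbers $\bar a$ such that RCP is safe for every $a\le\bar a$ and every set of delays. The function $a^3/\ln^2(1/a)$ is increasing on $(0,1)$. So parts (ii) and (iii) show that, up to absolute constant factors,
\begin{equation}
a^*(b)\asymp(b\sigma^2)^{1/3}\Big(\ln\frac1{b\sigma^2}\Big)^{2/3}\qquad\text{as }b\sigma^2\to0.\label{eq:law}
\end{equation}
The proof of (ii) does not use the values of $g$ above $W$. Suppose that $p$ is modified in that range, for instance to model a finite buffer, so that $f$ is $C^1$ and strictly decreasing on $[0,\infty)$. Under the hypotheses of (ii), the modified system then converges from every initial history.

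\medskip\noindent
\textbf{Case B} (RCP without queue feedback): Now $f(y)=C-y$, every solution is complete, and $\alpha=\beta=ae^a$. Theorem~\ref{thm:main} gives global stability for every set of delays when $ae^a\le\sqrt{3/2}$. This covers $a\le0.64$, compared with $a<1/2$ in \cite{var}. We do not claim that this constant is optimal. For equal delays, the exact condition is $a\le\pi/2$ \cite{bj}.

\medskip\noindent
\textbf{Discussion:}
To apply the theorem of \cite{var} in Case A, one needs $\bar y/(1-a)<C$. This means $a<1-\rho$, and $1-\rho$ is of order $\sqrt b$. By \eqref{eq:law}, that scaling is not necessary. However, the gain does have to vanish with $b$ if it is to be safe for all delays, whereas a fixed gain suffices when $b=0$. The preference for rate mismatch alone was reached in \cite{var} by comparing two sufficient conditions, and it is now supported by a necessary condition. Local analysis misses the effect, since $a<\pi/4$ ensures local stability for every $b$ \cite{krv}.

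The loss of gain requires both the queue term and a wide spread of delays. If $\tau/\bar T$ is bounded, Proposition~\ref{prop:rcp}(i) provides a safe gain that does not depend on $b$. For equal delays, $a\le1/(2e)\approx0.18$ is safe at every utilization, while the condition of \cite{var} requires $a<0.01$ at $99\%$ utilization. By contrast, the constants in parts (ii) and (iii) are far apart and have not been optimized. These parts identify the scaling, and (ii) improves numerically on \cite{var} only when $b$ is very small.

\section{Contributions}
We examined how asymmetric the feedback in RCP can be on a single bottleneck with constant heterogeneous delays. We obtained a global stability condition in terms of the mean delay that contains the condition of \cite{var}, and whose leading term is exact when one of the two gains is small. For a small underload gain, we also found the optimal order of the admissible overload slope. For RCP with a small queue weight $b$, the gain that is safe for all delays has order $b^{1/3}\ln^{2/3}(1/b)$, and it need not shrink with $b$ when the spread of the delays is bounded.

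We have not determined the best condition when $\alpha$ and $\beta$ are comparable, nor the constant in \eqref{eq:law}. Our proofs also use constant delays and a single link, and it would be useful to know whether the same scaling holds without these assumptions.

\end{document}
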